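# A Spectrum-Tuned Nonconvex Regularization without Spurious Stationary Points at the Degrees-of-Freedom Limit of Gaussian Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a fixed $n\times n$ matrix of rank $r$ from $m$ noiseless Gaussian measurements, when $r\log n=o(n)$ and the condition number is bounded. The matrix has about $2nr$ degrees of freedom, and nuclear norm minimization needs about $6nr$ measurements. We give an explicit nonconvex nonsmooth model whose only stationary point, with probability tending to one, is the true matrix whenever $m/(2nr)\to\omega>1$. The constant 1 is optimal. The model needs the rank, and the singular values up to a small relative error depending on $\omega$. For rank-one matrices and products of Gaussian factors these values can be read from the data. When the nonzero singular values tend to 1, we also show that the fraction penalty of Cui and Fan, with suitable fixed parameters and an unsquared data term, has no spurious critical point for $\omega>331/162$. The main tool is a counting theorem: at every critical point that satisfies a scalar stability condition, the matrix plus its scaled subgradient looks like the true matrix plus Gaussian noise.

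## 1. Introduction

Low-rank matrix recovery asks for a matrix $X_0\in\mathbb R^{n\times n}$ of rank $r$, given $m\ll n^2$ linear measurements $y=\mathcal AX_0$. The basic problem and its convex relaxation [2] are
$$\min_X\{\operatorname{rank}X:\mathcal AX=y\},\tag{1.1}$$
$$\min_X\{\|X\|_*:\mathcal AX=y\}.\tag{1.2}$$
Matrices of rank $r$ have $r(2n-r)$ degrees of freedom. For Gaussian measurements and $r\ll n$, problem (1.2) needs three times as many measurements [3, 4, 5].

Many nonconvex penalties have been proposed to reduce the bias of convex relaxation, including SCAD [6], MCP [7] and the truncated nuclear norm [8]. Cui and Fan [1] proposed
$$\|X\|_*+\beta\sum_i\varphi(\sigma_i(X)),\qquad \varphi(u)=\frac{\alpha u}{1+\alpha u}.\tag{1.3}$$
Their convergence result gives a critical point. Their recovery guarantees concern global minimizers, under a null space condition stronger than the one for (1.2). This leaves open whether critical points can be trusted where (1.2) fails, and with how few measurements.

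Known results on critical points of concave penalties [9] and of factorized least squares [10–13] rest on isometry or restricted convexity assumptions. For Gaussian maps these are verified when $m$ is a large enough multiple of $nr$. For example, the condition $\delta_{2}<1/2$ of [11] for rank one already implies that (1.2) succeeds [14]. Romanov and Gavish [15] found numerically that message passing with a nonconvex shrinker works near the degrees-of-freedom limit. State evolution [16] describes the iterates of such algorithms, but not the other critical points of a nonconvex objective.

Throughout, $(\mathcal AX)_l=\langle A_l,X\rangle$, where the $A_l$ have independent $N(0,1/n)$ entries. The matrix $X_0$ is deterministic with singular values $s_1\ge s_2\ge\cdots$, and
$$n\to\infty,\qquad r\log n=o(n),\qquad \frac m{2nr}\to\omega\in(1,\infty),\qquad s_-\le s_r\le s_1\le s_+,\tag{1.4}$$
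for fixed $s_\pm>0$. We put $\varepsilon=\omega-1$.

Fix a small $c>0$. Suppose we have estimates $\bar s_1\ge\dots\ge\bar s_n$ with
$$(1+c)s_i\le\bar s_i\le(1+3c)s_i,\tag{1.5}$$
so that $\bar s_i=0$ for $i>r$. For a scale $b>0$ define
$$h(u)=\frac{\sqrt{u^2+4}-u}{2},\qquad p_b(u)=\int_0^uh(v/b)\,dv,$$
$$P_b(X)=\frac{\|\mathcal AX-y\|_2}{2+c}+\sum_{i=1}^n\Big[p_b\big(\min\{\sigma_i(X),\bar s_i\}\big)+\big(\sigma_i(X)-\bar s_i\big)_+\Big],$$
$$K(b)=b\Big[\frac{1+3\omega}{8}\,r+\sum_{i=1}^rL(\bar s_i/b)\Big],\qquad L(x)=\begin{cases}x^2/4,&x\le1,\\ \log x+1/(4x^2),&x\ge1.\end{cases}$$
Extend these continuously to $b=0$ by $p_0=0$ and $K(0)=0$. Our model is
$$\min_{X,\ b\ge0}\{\,b:\ P_b(X)\le K(b)\,\}.\tag{1.6}$$
It has the following properties.

1. The penalty is nondecreasing in $b$ and tends to $\|X\|_*$ as $b\to\infty$. Every $X$ is feasible for large $b$.
2. A point $(X,0)$ is feasible exactly when $\mathcal AX=y$ and $\sigma_i(X)\le\bar s_i$ for all $i$.
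3. The function $h$ is convex and decreasing, and
$$u+2t\,h(u/t)=\sqrt{u^2+4t^2}.\tag{1.7}$$
Thus the proximal map of $2b\,p_b$ is the optimal singular value shrinker of [17].

Under (1.4) and (1.5), with $c$ small, Theorem 3.2 shows that $(X_0,0)$ is the only stationary point of (1.6) with probability tending to one. Theorem 3.3 treats the fixed penalty (1.3) with an unsquared data term. If the nonzero singular values have mean at most 1, it excludes spurious critical points above an explicit value of $\omega$ smaller than 3.

Both results follow from Theorem 3.1, which is proved by a count of Kac–Rice type. Such counts were used for other estimation problems in [20, 21, 22]. Its stability hypothesis is a form of the de Almeida–Thouless condition [23]. The unsquared data term comes from [18], and lowering a smoothing scale is a familiar device [19].

Sect. 2 describes the critical points and an alternating scheme for (1.6). Sect. 3 proves the recovery guarantees, and Sect. 4 concludes.

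## 2. Algorithm and Convergence Analysis

Call a $C^2$ function $p$ on $[0,\infty)$ *admissible at level $b$* if $p(0)=0$, $p'$ is convex and nonincreasing, and $h(u/b)\le p'(u)\le1$. Then
$$p'(0)=1,\qquad p''\ge-\frac1{2b},\qquad u|p''(u)|\le1-p'(u).\tag{2.1}$$
For $0<c\le1/4$ we consider
$$P(X)=\frac{\|\mathcal AX-y\|_2}{2+c}+R(X),\qquad R(X)=\sum_i\big[p(\min\{\sigma_i,\bar s_i\})+(\sigma_i-\bar s_i)_+\big],$$
in two cases.

- **(M1)** $p=p_b$ and $\bar s$ satisfies (1.5), so that $P=P_b$.
- **(M2)** All $\bar s_i=\infty$, $b=1$, and $p'(u)=\frac12\big(1+(1+u/2)^{-2}\big)$. Then $2R$ is (1.3) with $\alpha=1/2$ and $\beta=2$.

The penalty in (M2) is admissible at level 1 because $p'(u)\ge(1+u/2)^{-1}\ge h(u)$.

A matrix $X$ is *critical* if $0$ lies in the Clarke subdifferential $\partial P(X)$. We write $H=X-X_0$ and $\sigma_i=\sigma_i(X)$.

**Proposition 2.1.** *Let $X$ be critical. There are $z_0\in\mathbb R^m$, $w\in[0,1]^n$ and orthogonal $U,V$ such that*
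$$X=U\operatorname{diag}(\sigma)V^T,\qquad \mathcal A^*z_0=U\operatorname{diag}(w)V^T,\qquad\|z_0\|_2\le\frac1{2+c},$$
*and $z_0=-\mathcal AH/((2+c)\|\mathcal AH\|_2)$ if $\mathcal AH\ne0$. For $u>0$ and $N=\{i:\sigma_i=u\}$, we have $w_i\ge p'(u)$ on $N$, and*
$$\sum_{i\in N}(w_i-p'(u))\le\#\{j\in N:u\ge\bar s_j\},\qquad\sum_{i\in N}(1-w_i)\le\#\{j\in N:u\le\bar s_j\}.\tag{2.2}$$
*Moreover,*
$$\frac{\|\mathcal AH\|_2}{2+c}+\sum_iw_i\sigma_i=\langle\mathcal A^*z_0,X_0\rangle\le\|X_0\|_*.\tag{2.3}$$

**Proof.** Write $R=f\circ\sigma$, where $f$ is Lipschitz and invariant under signed permutations. By [24], the Clarke subgradients of $R$ are the matrices $U\operatorname{diag}(w)V^T$ with $w\in\partial f(\sigma)$ and $X=U\operatorname{diag}(\sigma)V^T$. The sum rule gives $z_0$.

The function $f$ is $C^1$ off finitely many hyperplanes. Each limit of its gradients has entries in $[-1,1]$. On $N$ it is a permutation of numbers $d_j\in\{p'(u),1\}$, where $d_j=p'(u)$ if $u<\bar s_j$ and $d_j=1$ if $u>\bar s_j$. The stated inequalities pass to the convex hull. Where $\sigma_i=0$, a sign change makes $w_i\ge0$. Finally, (2.3) follows from $\langle z_0,\mathcal AH\rangle=-\|\mathcal AH\|_2/(2+c)$. ∎

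**Definition 2.1.** A feasible point $(X,b)$ of (1.6) is *stationary* if either $b=0$, or $b>0$, $P_b(X)=K(b)$ and $X$ is critical for $P_b$.

Every local minimizer of (1.6) is stationary. Indeed, $b>0$ can be lowered when the constraint is slack, and a small move from a noncritical $X$ makes it slack. For the same reason $(X,F(X))$ is stationary whenever $X$ is a local minimizer of
$$F(X)=\min\{b\ge0:P_b(X)\le K(b)\}.$$

**Alternating scheme for (1.6).**

- *Step 1.* Set $X^{(0)}=0$, $b^{(0)}=F(0)$ and $j=1$.
- *Step 2.* While $b^{(j-1)}>0$, do the following and increase $j$.
  - *X-step.* Let $X^{(j)}$ be any critical point of $P_{b^{(j-1)}}$ whose value is at most that of $X^{(j-1)}$.
  - *b-step.* Set $b^{(j)}=F(X^{(j)})$.

**Theorem 2.1.** *The scheme either stops at a stationary point, or generates a bounded sequence all of whose limit points are stationary.*

**Proof.** The X-step is possible because $P_b$ is coercive. Feasibility is preserved, so $b^{(j)}$ is nonincreasing and $X^{(j)}$ is bounded. Let $(X^*,b^*)$ be a limit point with $b^*>0$. The identity $P_{b^{(j)}}(X^{(j)})=K(b^{(j)})$ passes to the limit. The Lipschitz constant of $P_{b^{(j-1)}}-P_{b^*}$ tends to zero and the Clarke subdifferential has a closed graph. Hence $X^*$ is critical for $P_{b^*}$. ∎

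## 3. Recovery Guarantees

Define the *error level* of $X$ by
$$\nu=\sqrt{n/m}\,\|H\|_F,\qquad\text{so that}\quad\|H\|_F^2=(2\omega+o(1))\,r\nu^2 .$$
Put $\gamma(s,t)=s+t^2/s$ for $s\ge t$, and $\gamma(s,t)=2t$ for $s\le t$.

Let $\Pi_0,\Pi_0'$ project onto the column and row spaces of $X_0$. Split any matrix $Z$ into
$$\mathcal P_1Z=\Pi_0Z\Pi_0',\qquad\mathcal P_3Z=(I-\Pi_0)Z(I-\Pi_0'),\qquad\mathcal P_2Z=Z-\mathcal P_1Z-\mathcal P_3Z.$$
A *Gaussian matrix* has independent $N(0,1/n)$ entries.

### 3.1. Gaussian Estimates

**Lemma 3.1.** *There are compact sets $\mathcal W=\mathcal W_n$ that contain an $n\times n$ Gaussian matrix with probability tending to one, and on which, uniformly,*
$$\|W\|\le2+o(1),\qquad\|\mathcal P_1W\|_F=o(\sqrt r),\qquad\|\mathcal P_2W\|_F\le(1+o(1))\sqrt{2r},$$
$$\max_{i\le r}|\sigma_i(X_0+tW)-\gamma(s_i,t)|=o(1),\qquad\sigma_{r+1}(X_0+tW)\le2t+o(1),$$
*for $t$ in any compact subset of $(0,\infty)$.*

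**Proof.** Only the estimate for $i\le r$ is not immediate. We follow the argument of [25] for fixed rank.

Write $X_0=U_0\operatorname{diag}(s_1,\dots,s_r)V_0^T$ and $Q=\operatorname{diag}(U_0,V_0)$. Let $\widehat W$ be the symmetric dilation of $W$. Fix $x>t$ and put $\tau=x+t^2/x$ and $T=Q^T(\tau-t\widehat W)^{-1}Q$.

By orthogonal invariance we may take $U_0,V_0$ to be independent Haar frames. The semicircle law, concentration on the sphere and a net of size $e^{O(r)}$ give $\|T-x^{-1}I\|\to0$ in probability.

The dilation of $X_0$ is $QS_0Q^T$, where $S_0$ has eigenvalues $\pm s_i$. By inertia, the number of singular values of $X_0+tW$ above $\tau$ is the number of positive eigenvalues of $S_0-T^{-1}$. It therefore lies between $\#\{s_i>x+o(1)\}$ and $\#\{s_i>x-o(1)\}$. Also $\sigma_r(X_0+tW)\ge t\sigma_{2r}(W)\to2t$. Finite grids in $x$ and $t$ complete the proof. ∎

**Lemma 3.2.** *With probability tending to one, $\|\mathcal A\|\le n$, $0<\|y\|_2=O(r)$, and the following hold uniformly over unit vectors $z$ and matrices $H$.*

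*(a) $\sum_{j\le k}\sigma_j(\mathcal A^*z)\le2k+C\sqrt{kr}$ for all $k\le n$.*

*(b) The empirical law of the numbers $\pm\sigma_j(\mathcal A^*z)$ tends to the semicircle law on $[-2,2]$.*

*(c) $\|\mathcal P_1\mathcal A^*z\|_F\le(1+o(1))\sqrt{2\varepsilon r}+C\|\mathcal P_2\mathcal A^*z\|_F$.*

*(d) $\|\mathcal AH\|_2\ge(1-o(1))\sqrt{2\omega r}\,\|H\|_F-\max_{W\in\mathcal W}\langle W,H\rangle$.*

**Proof.** The bounds on $\|\mathcal A\|$ and $\|y\|_2$ are standard.

(a) Chevet's inequality with constant one [26] bounds the expected supremum by $2k+\sqrt{km/n}$. A deviation of $\sqrt{kr}$ has probability at most $e^{-rn/2}$.

(b) For fixed $z$, a deviation $x$ of the Wasserstein distance from its mean has probability at most $2e^{-n^2x^2/2}$. A net of mesh $1/n$ has $e^{O(m\log n)}=e^{o(n^2)}$ points.

(c) Split $z=z'+z''$, with $z'$ in the range of $\mathcal A\mathcal P_2$ and $z''$ orthogonal to it. That range has codimension $(2\varepsilon+o(1))nr$. The map $\mathcal A\mathcal P_1$ is independent of it and acts on $r^2=o(nr)$ dimensions. The usual bounds for extreme singular values of Gaussian matrices give
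$$\sqrt r\|z'\|_2\le C\|\mathcal P_2\mathcal A^*z\|_F,\qquad\|\mathcal A\mathcal P_1\|\le C\sqrt r,\qquad\|\mathcal P_1\mathcal A^*z''\|_F\le(1+o(1))\sqrt{2\varepsilon r}.$$

(d) Let $g\sim N(0,I_m)$, and let $W$ be an independent Gaussian matrix. For continuous $\psi$, Gordon's inequality [26, 27] states that
$$\mathbb P\Big(\min_{\|H\|_F=1}\|\mathcal AH\|_2+\psi(H)<0\Big)\le2\,\mathbb P\Big(\min_{\|H\|_F=1}\frac{\|g\|_2}{\sqrt n}-\langle W,H\rangle+\psi(H)\le0\Big).$$
Take $\psi(H)=\max_{W'\in\mathcal W}\langle W',H\rangle-(1-m^{-1/4})\sqrt{m/n}$. ∎

### 3.2. A Counting Theorem for Stable Pairs

**Definition 3.1.** Let $X=\sum_{i\le k}\sigma_iu_iv_i^T$ be a reduced singular value decomposition, and let $X$ have error level $\nu>0$. Let $\|z\|_2=\nu$ and $G=\mathcal A^*z$. The pair $(X,z)$ is *stable* if there are $\mu\ge0$ and $g_i>0$ such that, for all $i\le k$,
$$\mathcal AH=-\mu z,\qquad Gv_i=g_iu_i,\qquad G^Tu_i=g_iv_i,\tag{3.1}$$
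$$\tau_i^2\ge\sigma_i^2+(4+c)\nu^2,\qquad\text{where }\tau_i=\sigma_i+g_i.\tag{3.2}$$

No penalty appears in this definition. To count stable pairs we need a determinant bound.

**Lemma 3.3.** *Let $M$ be a Gaussian matrix with $m'$ rows. Let $\Gamma$ be complex diagonal, $S$ nonnegative diagonal, and $\mu\in\mathbb C$. Then*
$$\mathbb E\left|\det\begin{pmatrix}\Gamma&-M^T\\MS&\mu I\end{pmatrix}\right|\le(m'+2)\frac{m'!}{n^{m'}}\,e^{n|\mu|}\max_{x\in\mathbb C,\,|x|\le1}\prod_l\big(|\Gamma_l|^2+2S_l\operatorname{Re}(x\Gamma_l)+S_l^2\big)^{1/2}.$$

**Proof.** Denote the maximum by $\mathcal M$, and put $c_I=\prod_{l\in I}S_l\prod_{l\notin I}\Gamma_l$. By the Schur complement and Cauchy–Binet formulas, the determinant equals
$$\sum_j\mu^{m'-j}\sum_{|N|=j}Z_N,\qquad Z_N=\sum_{|I|=j}c_I\det(M_{N,I})^2 .$$
Let $|I|=|I'|=j$ and $a=|I\setminus I'|$. Gram–Schmidt, applied to the common columns first, gives
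$$n^{2j}\,\mathbb E\big[\det(M_{N,I})^2\det(M_{N,I'})^2\big]=(a!)^2\prod_{i=a+1}^ji(i+2)=j!\,(j+2)!\int_0^1(1-u)u^a\,du.$$
Let $\epsilon_l$ be independent signs with mean $\sqrt u$. Then
$$\sum_{|I|=|I'|=j}c_I\bar c_{I'}u^{|I\setminus I'|}=\mathbb E\Big|\sum_{|I|=j}c_I\prod_{l\in I}\epsilon_l\Big|^2 .$$
The inner sum is a Fourier coefficient of $\theta\mapsto\prod_l(\Gamma_l+\epsilon_lS_le^{\mathrm i\theta})$. By Parseval's identity and independence, the right side is at most $\mathcal M^2$. Hence $\mathbb E|Z_N|\le(j+2)\,j!\,n^{-j}\mathcal M$. Summing over $N$ and $j$ proves the lemma. ∎

**Theorem 3.1.** *Assume (1.4), and fix $c,\zeta>0$ and $0<\nu_0<\nu_1$. With probability tending to one, every stable pair with $\nu\in[\nu_0,\nu_1]$ has $k=O(r)$ and satisfies*
$$\operatorname{dist}_F\Big(\frac{X+G-X_0}{\nu},\ \mathcal W\Big)\le\zeta\sqrt r.\tag{3.3}$$

**Proof.** Let $\mathcal E$ be the event of Lemma 3.2. Write $a\lesssim a'$ for $a\le e^{o(rn)}a'$. By (1.4), $n^{O(r^2)}\lesssim1$.

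*Step 1: discretization.* Put $\kappa=(\sqrt{4+c}-2)/2$, so that $\tau_i\ge(2+2\kappa)\nu$. Each $i\le k$ has $g_i>(2+\kappa)\nu$ or $\sigma_i\ge\kappa\nu$. The $g_i$ are singular values of $G$, and on $\mathcal E$ only $O(r)$ singular values of $G$ exceed $(2+\kappa)\nu$. Also $\sum_{i>r}\sigma_i^2\le\|H\|_F^2=O(r)$. Thus $k=O(r)$. All of $\sigma_i,g_i,\mu$ are at most $n^2$.

Fix the parameters $(k,\sigma,g,\mu,\nu)$, subject to these bounds and (3.2). Let $\Omega$ be the manifold of triples $x=(U,V,z)$, where $U,V\in\mathbb R^{n\times k}$ have orthonormal columns and $\|z\|_2=\nu$. Its dimension is $d=2k(n-k)+k(k-1)+m-1$. With $X=U\operatorname{diag}(\sigma)V^T$ and $G=\mathcal A^*z$, define
$$\Xi(x)=\big(U\operatorname{diag}(g)-GV,\ \ V\operatorname{diag}(g)-G^TU,\ \ \mathcal AH+\mu z\big),$$
$$G_\perp=U_\perp^TGV_\perp,\qquad G^\circ=U\operatorname{diag}(g)V^T+U_\perp G_\perp V_\perp^T,\qquad Y=X+G^\circ .$$
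Call $x$ *bad* if $\mathcal E$ holds and
$$\|\Xi(x)\|\le n^{-10},\qquad\big|\|H\|_F^2-m\nu^2/n\big|\le n^{-10},\qquad\operatorname{dist}_F\big((Y-X_0)/\nu,\mathcal W\big)\ge\zeta\sqrt r/2.$$

On $\mathcal E$, the first two derivatives of $\Xi$ are bounded by $n^C$ for an absolute constant $C$. Put $\eta=n^{-C'}$, where $C'$ is a sufficiently large absolute constant, and let $\delta=\eta^3$ and $\rho=\sqrt{2d}\,\eta^2$.

Suppose that a stable pair violates (3.3). Round its parameters to a fine grid with $n^{O(r)}$ points, rounding $\sigma,g$ up and $\nu$ down to preserve (3.2). We obtain $x_0\in\Omega$ with $\|\Xi(x_0)\|\le\delta$, such that every point within distance $\rho$ of $x_0$ is bad. It suffices to bound the probability of this event by $e^{-c'rn}$ for each grid point, with a fixed $c'>0$.

*Step 2: a volume bound.* For a matrix $D$, put $\Delta_\eta(D)=\det(D^TD+\eta^2I)^{1/2}$. Define
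$$\mathcal I=\int_\Omega\mathbf 1_{\rm bad}\ \Delta_\eta(\Xi'(x))\,(2\pi\delta^2)^{-d/2}e^{-\|\Xi(x)\|^2/2\delta^2}\,dx .$$
Use normal coordinates $v$ at $x_0$, and let $D=\Xi'(x_0)$. Consider the ellipsoid $\|Dv\|^2+\eta^2\|v\|^2\le2d\delta^2$. On it $\|v\|\le\rho$ and $\|\Xi\|\le\|Dv\|+2\delta$, while $\Delta_\eta$ and the volume element vary by bounded factors.

The Gaussian law with covariance $\delta^2(D^TD+\eta^2I)^{-1}$ gives the ellipsoid mass at least $1/2$. Hence the existence of $x_0$ forces $\mathcal I\ge e^{-O(\sqrt d)}$. By Markov's inequality, it remains to bound $\mathbb E\mathcal I$.

*Step 3: the Jacobian.* We use three facts.

1. For matrices of norm $n^{O(1)}$, deleting a row or a column, or making a rank-one change, alters $\Delta_\eta$ by a factor of at most $n^{O(1)}$. This follows from interlacing.
2. For square matrices, $\Delta_\eta(T_1DT_2)\le|\det T_1\det T_2|\,\Delta_{\eta'}(D)$, where $\eta'=\eta\|T_1^{-1}\|\|T_2^{-1}\|$. This follows from $I\preceq\|T^{-1}\|^2T^TT$ and transposition.
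3. For symmetric $D$, $\Delta_\eta(D)=|\det(D+\mathrm i\eta I)|$.

Fix $x$, and let $\Pi_z$ project onto $z^\perp$. Restrict $\Xi'$ to the directions $\dot U=U_\perp E$, $\dot V=V_\perp E'$, $\dot z\perp z$. Project its three components by $U_\perp^T,V_\perp^T,\Pi_z$. This deletes $O(r^2)$ rows and columns and leaves
$$D_0=\begin{pmatrix}\Gamma&-M^T\\MS&\mu I\end{pmatrix},\qquad M(E,E')=\Pi_z\mathcal A\big(U_\perp EV^T+UE'^TV_\perp^T\big).$$
On the $i$th columns of $(E,E')$, the operator $S$ is multiplication by $\sigma_i$, and $\Gamma$ is $g_iI$ minus the symmetric dilation of $G_\perp$. Let $\lambda_j$ be the singular values of $G_\perp$. After an orthogonal change of basis depending only on $G_\perp$,
$$\Gamma_l=g_i\pm\lambda_j,\qquad S_l=\sigma_i,\qquad l=(i,j,\pm).$$

The Gaussian variables $U^TGV$, $G_\perp$ and
$$\xi=\big(U_\perp^TGV,\ V_\perp^TG^TU,\ \Pi_z\mathcal AH\big)$$
are independent. Resample the action of $\Pi_z\mathcal A$ on the single direction $H$. This changes $M$ by rank one and makes it a Gaussian matrix independent of $(\xi,G)$. On $\mathcal E$, the new matrix has norm at most $3n$ with conditional probability at least $1/2$. By fact 1 we may use it in place of $M$ and assume this norm bound, at a cost $\lesssim1$ in expectation.

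Call $\lambda_j$ an *outlier* if $\lambda_j>(2+\kappa)\nu$. On $\mathcal E$, interlacing shows that there are $O(r)$ outliers and that the other numbers $\pm\lambda_j/\nu$ follow the semicircle law. We keep these two restrictions on $G_\perp$ below. Delete the $O(r^2)$ coordinates belonging to outliers. For all remaining $l$ we have $\Gamma_l+S_l\ge\kappa\nu$.

Let block 1 consist of the $l$ with $\Gamma_l\ge\kappa\nu/2$. On the remaining block 2 we have $S_l\ge\kappa\nu/2$. Eliminating block 1 and rescaling block 2 gives $D_0=T_1\operatorname{diag}(I,D_1)T_2$, where
$$D_1=\begin{pmatrix}-\Gamma_2S_2^{-1}&M_2^T\\M_2&\mu I+M_1S_1\Gamma_1^{-1}M_1^T\end{pmatrix}$$
is symmetric, $|\det T_1\det T_2|=\det\Gamma_1\det S_2$, and $\|T_i^{-1}\|\le n^C$. Facts 2 and 3, with $\eta'=n^{-10}$, give
$$\Delta_\eta(D_0)\le2\left|\det\begin{pmatrix}\widetilde\Gamma&-M^T\\MS&(\mu+\mathrm i\eta')I\end{pmatrix}\right|,\qquad\widetilde\Gamma=\operatorname{diag}(\Gamma_1,\ \Gamma_2-\mathrm i\eta'S_2).$$

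Apply Lemma 3.3. The numbers $J_l=S_l/(\Gamma_l+S_l)$ are uniformly bounded. For some $t\in[-1,1]$, the $l$th factor under the square root is at most
$$(\Gamma_l+S_l)^2\big[1+2(1-t)(J_l^2-J_l)+3\eta'J_l^2\big].\tag{3.4}$$
Let $\mathfrak m(\tau)=(\tau-\sqrt{\tau^2-4\nu^2})/(2\nu^2)$ be the Stieltjes transform of the semicircle law on $[-2\nu,2\nu]$. It satisfies $-\mathfrak m'=\mathfrak m/\sqrt{\tau^2-4\nu^2}$. Since $J_l=\sigma_i/(\tau_i\pm\lambda_j)$, we get, uniformly in $i$,
$$\frac1{2n}\sum_{j,\pm}(J_l^2-J_l)=\sigma_i\,\mathfrak m(\tau_i)\Big(\frac{\sigma_i}{\sqrt{\tau_i^2-4\nu^2}}-1\Big)+o(1)\le o(1).$$
The last inequality is where (3.2) is essential. By $1+u\le e^u$, the product of the brackets in (3.4) is $\lesssim1$. Writing $\prod'$ for the product over $i\le k$ and non-outliers $j$, we obtain
$$\mathbb E\big[\mathbf 1_{\rm bad}\,\Delta_\eta(\Xi')\mid\xi,G\big]\lesssim\Big(\frac m{en}\Big)^me^{n\mu}\,{\prod}'(\tau_i^2-\lambda_j^2).\tag{3.5}$$

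*Step 4: cancellation.* Let $\phi$ be the density of $\nu W$, where $W$ is a Gaussian matrix. We have $\|\Xi\|\ge\|\xi\|$, and $\xi$ has dimension $d-O(r^2)$. Integrating the kernel of $\mathcal I$ over $\xi$ therefore gives $\lesssim$ the density of $\xi$ at zero.

Badness also forces $\|U^TGV-\operatorname{diag}(g)\|_F\le n^{-10}$. Together with the law of $G_\perp$, these factors contribute
$$\lesssim(2\pi m\nu^2/n^2)^{-m/2}\,\phi(G^\circ)\,dG_\perp .$$
The sphere of vectors $z$ has area $\lesssim(2\pi e\nu^2/m)^{m/2}$. Multiplying by (3.5) leaves $e^{n\mu-m/2}\phi(G^\circ)\prod'(\tau_i^2-\lambda_j^2)$.

At a bad point, $\langle G^\circ,H\rangle=-\mu\nu^2+O(n^{-5})$, because $\langle G,H\rangle=\langle z,\mathcal AH\rangle$. This is a restriction on $(U,V,G_\perp)$ alone. Since $Y-X_0=G^\circ+H$, it gives
$$e^{n\mu-m/2}\phi(G^\circ)=(1+o(1))\,\phi(Y-X_0).$$
Consequently,
$$\mathbb E\mathcal I\lesssim\int\phi(Y-X_0)\,{\prod}'(\tau_i^2-\lambda_j^2)\,dU\,dV\,dG_\perp .\tag{3.6}$$
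The integral is over triples with $O(r)$ outliers, $\|Y\|_F\le n^3$ and $\operatorname{dist}_F((Y-X_0)/\nu,\mathcal W)\ge\zeta\sqrt r/2$.

*Step 5: comparison with a Gaussian matrix.* The map
$$(\tau,U,V,G_\perp)\mapsto Y=U\operatorname{diag}(\tau)V^T+U_\perp G_\perp V_\perp^T$$
has at most $(2n)^k$ preimages for almost every $Y$. Up to a factor $2^{O(r^2)}$, its Jacobian is
$$\prod_{i<i'}|\tau_i^2-\tau_{i'}^2|\ \prod_{i,j}|\tau_i^2-\lambda_j^2| .$$
Let $\tau$ vary over the cube $\tau+[0,n^{-10}]^k$. Then $\phi$ changes by a bounded factor, $\prod'$ increases, and the distance to $\mathcal W$ stays above $\zeta\sqrt r/3$.

On at least half of the cube, the $\tau_i$ are at least $n^{-13}$ from each other and from all outliers. There the Jacobian factors missing from (3.6) have product at least $n^{-O(r^2)}$. The area formula and the Gaussian isoperimetric inequality now give
$$\mathbb E\mathcal I\lesssim\mathbb P\big(\operatorname{dist}_F(W,\mathcal W)\ge\zeta\sqrt r/3\big)\le e^{-\zeta^2rn/18}.\qquad∎$$

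### 3.3. Critical Points of Concave Spectral Penalties

By a diagonal argument, there are events of probability tending to one on which Lemma 3.2 holds and Theorem 3.1 holds with $\zeta,\nu_0\to0$ and $\nu_1\to\infty$. From now on we argue deterministically along sequences in these events.

Lemma 3.2(d) implies
$$(2\omega-o(1))\,r\nu\le\|\mathcal AH\|_2+(2+o(1))\|X\|_*+o(r).\tag{3.7}$$
At a critical point, $\sum_i(1-w_i)\sigma_i\le\sum_i\bar s_i$ in (M1), by (2.2). In (M2), $w_i\ge1/2$ whenever $\sigma_i>0$. So (2.3) and (3.7) show that every critical point satisfies, uniformly in $b$,
$$\|X\|_*=O(r),\qquad P(X)=O(r),\qquad\nu=O(1).\tag{3.8}$$

We compare critical values with a function of one variable. Define
$$f_s(u,t)=\frac{u^2+s^2-2\gamma(s,t)u}{4t}+p(u),\qquad B(t)=\frac{\omega rt}2+\sum_{i\le r}\min_{0\le u\le s_i}f_{s_i}(u,t).$$

**Lemma 3.4.** *Let $p$ be admissible at level $b$.*

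*(a) For $0<t\le b$, the function $f_s(\cdot,t)$ is convex. It has a minimizer over $[0,\infty)$ that is at most $(s-t^2/s)_+$, read as $0$ when $s=0$.*

*(b) $B$ extends to a continuous convex function on $[0,b]$. It is differentiable on $[0,b)$, with $B'\le\omega r/2$ and*
$$B(0)=\sum_{i\le r}p(s_i),\qquad B'(0)=\frac{\varepsilon r}2-\sum_{i\le r}p'(s_i)^2 .$$

*(c) If $p=p_b$, then $B(b)=b\big[\omega r/2+\sum_{i\le r}L(s_i/b)\big]$, and*
$$B(b/2)\le B(b)-\frac{\varepsilon rb}4,\qquad B(t)\ge B(b)+\frac{\varepsilon r(t-b)}2\quad(t\ge b).$$

**Proof.** (a) Convexity follows from (2.1). By (1.7), $\partial_uf_s\ge(\sqrt{u^2+4t^2}-\gamma)/(2t)$, and the right side vanishes at $u=(s-t^2/s)_+$.

(b) For $t<b$ the minimizer $u$ is unique and continuous in $t$, so $B$ is $C^1$. If $t\ge s$, then $u=0$, and the minimum $s^2/(4t)$ is convex and decreasing.

If $t<s$, then $u>0$. With $a=s-u$,
$$f_s+\frac t2=\frac{a^2}{4t}+\frac{ta}{2s}+p(s-a),\qquad\partial_t\Big(f_s+\frac t2\Big)=\frac a{2s}-\frac{a^2}{4t^2}.\tag{3.9}$$
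At the minimizer $a=2tp'(u)-t^2/s$. This gives the bound on $B'$ and the values at $0$.

For convexity, rescale to $t=1$ and put
$$x=as\ge1,\qquad q=2p'(u)=\frac{x+1}s,\qquad e=-2p''(u)<1.$$
The Hessian of (3.9) in $(a,t)$ is positive semidefinite if $1-e\ge(1-1/x)^2$. By (2.1), $eu\le2-q$. Since $u=s+1/s-q$,
$$2u-(2-q)qs=s(q^2-2q+2)+\frac2s-2q\ge\frac{sq^2}2+\frac2s-2q\ge0 .$$
Hence $e\le2/(qs)=2/(x+1)$. It follows that $1-e\ge(x-1)/(x+1)\ge(1-1/x)^2$.

(c) At $t=b$ a minimizer is $u=(s-b^2/s)_+$. For $x=s/b\ge1$ we have $h(x-1/x)=1/x$, so $p_b(u)=b[\log x+(1-x^{-2})/2]$. Substitution gives $B(b)$.

Keep this $u$ and let $t\le b$. The part of $f_s+t/2$ that depends on $t$ is
$$\frac{b^2}{s^2}\Big(\frac{b^2}{4t}+\frac t2\Big)\quad\text{if }s\ge b,\qquad\frac{s^2}{4t}+\frac t2\quad\text{if }s\le b.$$
Neither is larger at $t=b/2$ than at $t=b$. This proves the first inequality.

For $b\le t\le s$, we have $\partial_uf_s\le(\sqrt{u^2+4t^2}-\gamma)/(2t)$. Every minimizer therefore has $0\le a\le t^2/s$, and the derivative in (3.9) is nonnegative. For $t\ge s$, the derivative is $\frac12-(u^2+s^2)/(4t^2)\ge0$. Thus $\min_uf_s+t/2$ is nondecreasing for $t\ge b$, which proves the second inequality. ∎

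**Proposition 3.1.** *Let $\|X\|_*=O(r)$ and $\nu=O(1)$, and let $t$ stay in a compact subset of $(0,\infty)$. If $t\le b$, then*
$$\tfrac12\|\mathcal AH\|_2+R(X)\ge B(t)-\frac{\omega r(t-\nu)^2}{2t}-o(r).\tag{3.10}$$
*In (M1) the same holds for $t>b$ after subtracting $\frac32crt$ on the right. The error is uniform in $b$.*

**Proof.** For $W\in\mathcal W$, von Neumann's inequality gives $\langle X_0+tW,X\rangle\le\sum_i\gamma(s_i,t)\sigma_i+o(r)$. Also $\langle W,X_0\rangle=o(r)$. Lemma 3.2(d) then yields
$$\tfrac12\|\mathcal AH\|_2\ge\omega r\nu-\frac{\omega r\nu^2}{2t}+\sum_{i\le n}\frac{\sigma_i^2+s_i^2-2\gamma(s_i,t)\sigma_i}{4t}-o(r).$$
Add $R(X)$ and minimize term by term. For $t\le b$, use $R(X)\ge\sum_ip(\sigma_i)$ and Lemma 3.4(a).

For $t>b$, note that $\gamma-s\le\min\{2t,t^2/s\}$. The $i$th term is therefore nondecreasing beyond $\bar s_i$. On $[s_i,\bar s_i]$ it decreases by at most $3cs_i\cdot t/(2s_i)$. ∎

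The counting theorem shows that critical points nearly attain (3.10).

**Proposition 3.2.** *Let $X$ be critical, with $\nu$ bounded away from zero and $(1+\sqrt c)\nu\le b$. Then, for large $n$,*
$$P(X)\le B(\nu)+2cr\nu,\qquad|B'(\nu)|\le(\omega+2)\sqrt c\,r .$$

**Proof.** In Proposition 2.1 we have $z_0\ne0$, since otherwise $X=0$ and $y=0$. Put
$$\Lambda=1/\|z_0\|_2\ge2+c,\qquad z=\Lambda\nu z_0,\qquad g_i=\Lambda\nu w_i.$$
For $\sigma_i>0$ we have $w_i\ge h(\sigma_i/b)\ge h(\sigma_i/\nu)$. By (1.7), the pair $(X,z)$ is stable.

The matrix $Y=X+\mathcal A^*z$ has singular values $\tau_i=\sigma_i+g_i$, $i\le n$. Write $\tau_{(i)}$ for their decreasing rearrangement, and $\gamma_i=\gamma(s_i,\nu)$. Theorem 3.1, Lemma 3.1 and Mirsky's inequality give $k=O(r)$, $\langle Y-X_0,X_0\rangle=o(r)$, and
$$\sum_{i\le r}(\tau_{(i)}-\gamma_i)^2+\sum_{r<i\le k}(\tau_{(i)}-\gamma_i)_+^2=o(r).\tag{3.11}$$
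Expanding the identity $\langle Y-X_0,H\rangle=\|H\|_F^2-\nu\|\mathcal AH\|_2$ gives
$$\tfrac12\|\mathcal AH\|_2=\frac{\omega r\nu}2+\frac1{4\nu}\Big[\sum_is_i^2+\sum_i(\sigma_i^2-2\tau_i\sigma_i)\Big]+o(r).\tag{3.12}$$

*The residual is nonzero.* Let $q(\tau)$ be the maximum of $2\tau u-u^2$ over $0\le u\le\sqrt{(\tau^2-4\nu^2)_+}$. This function is continuous, nondecreasing and at most $\tau^2$. It satisfies $q(2\nu)=0$ and $q(\gamma_i)\le s_i^2+2\nu^2$. By (3.2) and (3.11),
$$\sum_i(2\tau_i\sigma_i-\sigma_i^2)\le\sum_is_i^2+2r\nu^2+o(r).$$
So (3.12) gives $\|\mathcal AH\|_2\ge\varepsilon r\nu-o(r)>0$, and hence $\Lambda=2+c$.

*Few singular values reach their caps.* For $i\le k$ we have $\tau_{(i)}^2\ge\sigma_i^2+(4+c)\nu^2$, while $\gamma_i^2\le s_i^2+4\nu^2$. If also $\sigma_i\ge s_i$, then $\tau_{(i)}-\gamma_i$ is at least a positive constant times $1+\sigma_i-s_i$. Put $e_i=(w_i-p'(\sigma_i))_+$. From (3.11) and (2.2),
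$$\sum_ie_i=o(r),\qquad R(X)=\sum_ip(\sigma_i)+o(r).$$

*The value.* The function $\psi_\tau(u)=(u^2-2\tau u)/(4\nu)+p(u)$ is convex, and
$$\psi_{\tau_i}'(\sigma_i)=p'(\sigma_i)-(1+c/2)w_i\ge-c/2-e_i .$$
This derivative is nonpositive when $\sigma_i>0$. Thus $\psi_{\tau_i}(\sigma_i)\le0$, and $\psi_{\tau_i}$ has a minimizer in $[\sigma_i,\tau_i]$, an interval of length at most $3\nu$. Hence
$$\psi_{\tau_i}(\sigma_i)\le\min_{u\ge0}\psi_{\tau_i}(u)+3\nu(c/2+e_i).$$
Use this bound for the $r$ largest $\tau_i$, and the bound $0$ for the others. With (3.11) and (3.12) we obtain
$$\tfrac12\|\mathcal AH\|_2+R(X)\le B(\nu)+\tfrac32cr\nu+o(r).$$
This proves the first claim.

Comparing with (3.10) at $t=(1\pm\sqrt c)\nu$ gives $B(t)-B(\nu)\le(\omega+2)cr\nu$. By convexity, the left side is at least $\pm\sqrt c\,\nu B'(\nu)$. This proves the second claim. ∎

**Proposition 3.3.** *Let $X$ be critical with $\nu\to0$, and put*
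$$\Theta=\frac{(2+c)^2}{2r}\sum_{i\le r}p'(s_i)^2 .$$
*Then $\Theta\le\varepsilon+o(1)$ and $P(X)=B(0)+o(r)$. If $\limsup\Theta<\varepsilon$, then $X=X_0$ for large $n$.*

**Proof.** Mirsky's inequality gives $\sum_i(\sigma_i-s_i)^2\le\|H\|_F^2=o(r)$. By (2.1), $p'$ is uniformly Lipschitz on $[s_-/2,\infty)$. Only $o(r)$ indices have $\sigma_j\ge\max\{\bar s_j,s_-/2\}$. Hence (2.2) gives
$$\sum_{i\le r}w_i^2=\sum_{i\le r}p'(s_i)^2+o(r).$$

We also have $\sum_{i>r}(1-w_i)\sigma_i\le C\|H\|_F^2$. In (M2) this follows from (2.1). In (M1), only a group of equal singular values containing both $r$ and $r+1$ contributes. If its value is at least $s_-/2$, the sum is at most $(2/s_-)\sum_{i>r}\sigma_i^2$. Otherwise (2.2) bounds it by $(2/s_-)\sum_{i\le r}(s_i-\sigma_i)^2$.

Let $\Pi,\Pi'$ project onto the first $r$ columns of $U,V$, and put $X_r=\Pi X\Pi'$. Since $\|X_r-X_0\|_F\le2\|H\|_F$,
$$\|\Pi-\Pi_0\|_F+\|\Pi'-\Pi_0'\|_F\le C\|H\|_F.$$
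The inequality $\|ZZ'\|_*\le\|Z\|_F\|Z'\|_F$ then gives
$$\|(I-\Pi)X_0(I-\Pi')\|_*+\|\mathcal P_3X_r\|_*\le C\|H\|_F^2.\tag{3.13}$$

The matrix $G_0=\mathcal A^*z_0$ has operator norm at most 1 and is block diagonal with respect to $\Pi,\Pi'$. Therefore
$$\|\mathcal P_1G_0-\Pi G_0\Pi'\|_F+\|\mathcal P_2G_0\|_F\le C\|H\|_F=o(\sqrt r).$$
Lemma 3.2(c) now gives $\Theta\le\varepsilon+o(1)$.

Split $\langle G_0,H\rangle=-\|\mathcal AH\|_2/(2+c)$ over the two blocks. The preceding estimates yield
$$\|\mathcal AH\|_2+(2+c)\sum_{i>r}\sigma_i\le\sqrt{2\Theta r}\,\|\mathcal P_1H\|_F+o(\sqrt r)\|H\|_F.\tag{3.14}$$
The right side is $o(r)$, so $P(X)=B(0)+o(r)$.

On the other hand, Lemma 3.2(d), Lemma 3.1 and (3.13) show that every $X$ with $\nu\to0$ satisfies
$$\|\mathcal AH\|_2+(2+c)\sum_{i>r}\sigma_i\ge\sqrt{2\omega r}\,\|H\|_F-\sqrt{2r}\,\|\mathcal P_2H\|_F-o(\sqrt r)\|H\|_F.\tag{3.15}$$
By Cauchy–Schwarz, (3.14) and (3.15) give $\sqrt\omega\,\|H\|_F\le(\sqrt{1+\Theta}+o(1))\|H\|_F$. This forces $H=0$ when $\limsup\Theta<\varepsilon$. ∎

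### 3.4. Recovery Guarantees for the Tuned Model

**Theorem 3.2.** *Assume (1.4), and fix $0<c\le\big(\frac{\omega-1}{20\omega}\big)^2$. There is a constant $b_0>0$ such that the following hold with probability tending to one, simultaneously for all $\bar s$ satisfying (1.5).*

*(i) If $b>0$, $X$ is critical for $P_b$ and $P_b(X)\le K(b)$, then $P_b(X)\le K(b)-\varepsilon rb/25$. If moreover $b\le b_0$, then $X=X_0$.*

*(ii) The only stationary point of (1.6) is $(X_0,0)$. The only local minimizer of $F$ is $X_0$.*

*(iii) Whichever critical points are chosen, the alternating scheme stops at $X_0$ after a number of outer steps that is bounded independently of $n$.*

**Proof.** Since $0\le xL'(x)\le1$, Lemma 3.4(c) gives
$$B(b)-\frac{\varepsilon rb}8\le K(b)\le B(b)-\frac{\varepsilon rb}8+3crb.\tag{3.16}$$

We first show that the constraint controls the error level.

*Claim.* Let $\|X\|_*=O(r)$, and let $\nu$ stay in a compact subset of $(0,\infty)$. Then, for large $n$, the point $(X,b)$ is infeasible for all $0\le b<(1+\sqrt c)\nu$.

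Testing the minima in $B(\nu)$ at $u=\min\{\sigma_i,s_i\}$ gives $B(\nu)-R(X)\le\omega r\nu+o(r)$. Proposition 3.1 with $t=\nu$ therefore gives
$$P_b(X)\ge R(X)+\frac2{2+c}\Big(B(\nu)-R(X)-\tfrac32cr\nu-o(r)\Big)_+\ge B(\nu)-(\omega+2)cr\nu .$$
If $0<b\le\nu$, Lemma 3.4(c) and (3.16) yield
$$P_b(X)-K(b)\ge\big(\varepsilon/8-(\omega+5)c\big)r\nu>0 .$$
This extends to $b=0$ by continuity. If $\nu<b<(1+\sqrt c)\nu$, then $B'\le\omega r/2$ yields
$$P_b(X)-K(b)\ge\big(\varepsilon/8-\omega\sqrt c/2-(\omega+5)c\big)rb>0 .$$
The claim follows.

(i) Suppose the statement fails along a sequence. By (3.8) and $K(b)-\varepsilon rb/25\ge rb/2$, the scale $b$ is bounded. Pass to a subsequence on which $\nu$ and $b$ converge. There are three cases.

*Case 1: $\lim\nu>0$.* The claim gives $(1+\sqrt c)\nu\le b$, so $\lim b>0$ and Proposition 3.2 applies. By convexity and Lemma 3.4(c),
$$P_b(X)\le B(b/2)+\tfrac b2|B'(\nu)|+2crb\le B(b)-\frac{\varepsilon rb}4+0.08\,\varepsilon rb .$$
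By (3.16), this is at most $K(b)-\varepsilon rb/25$.

*Case 2: $\nu\to0$ and $\lim b>0$.* Proposition 3.3 gives $B'(0)\ge-o(r)$. By convexity,
$$P_b(X)=B(0)+o(r)\le B(b/2)+o(r)\le K(b)-\varepsilon rb/8+o(r).$$

*Case 3: $\nu\to0$ and $b\to0$.* Now $\Theta\to0$, so $X=X_0$ and $B'(0)>0$. Hence $P_b(X)=B(0)\le B(b/2)\le K(b)-\varepsilon rb/8$.

The stated slack holds in every case. Moreover $b\to0$ occurs only in Case 3, where $X=X_0$. This proves (i).

(ii) By (i), no stationary point has $b>0$. The point $(X_0,0)$ is feasible. If $(X,0)$ is feasible, then $\mathcal AH=0$, $\operatorname{rank}X\le r$ and $\|X\|_*=O(r)$. By (3.7) and the claim, $\nu\to0$. Then (3.15) gives $H=0$.

(iii) Both $P_b$ and $b/K(b)$ are nondecreasing in $b$. So an X-step at scale $b$ gives, by (i),
$$F(X)\le b\,\frac{P_b(X)}{K(b)}\le b\Big(1-\frac{\varepsilon rb}{25K(b)}\Big).$$
For $b\ge b_0$ we have $K(b)=O(rb)$, so the scale decreases geometrically from $b^{(0)}=O(1)$. Once $b\le b_0$, the X-step returns $X_0$. ∎

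**Remark 1.** The condition $\omega>1$ cannot be improved. If $m<r(2n-r)$, then $\mathcal A$ almost surely maps the tangent space of the rank-$r$ manifold at $X_0$ onto $\mathbb R^m$. Hence a continuum of rank-$r$ matrices near $X_0$ have the same measurements.

**Remark 2.** Since the theorem is uniform in $\bar s$, the estimates may depend on the data. If $s_1/s_r\to1$, one may take
$$\bar s_1=\dots=\bar s_r=(1+2c)\sqrt{\frac n{mr}}\,\|y\|_2 .$$
This covers every rank-one matrix. Under (1.4) it also covers the normalized products $X_LX_R^T/n$ of independent standard Gaussian factors, the family of test matrices used in [1].

### 3.5. Recovery Guarantees for the Fraction Penalty

**Theorem 3.3.** *Assume (1.4) and $\|X_0\|_*\le(1+o(1))r$. With $p$ as in (M2), put*
$$\omega_*=1+\limsup_{n\to\infty}\frac2r\sum_{i\le r}p'(s_i)^2<3 .$$
*Let $\omega>\max\{2,\omega_*\}$, and fix a sufficiently small $c>0$. With probability tending to one, $X_0$ is the only critical point of*
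$$\frac2{2+c}\|\mathcal AX-y\|_2+\|X\|_*+2\sum_i\frac{\sigma_i(X)}{2+\sigma_i(X)} .$$

**Proof.** The objective is $2P$ in case (M2). At a critical point, (2.3) and $p'\ge1/2$ give $\|\mathcal AH\|_2+2\|X\|_*\le4\|X_0\|_*$. By (3.7), $\nu\le2/\omega+o(1)$. So $(1+\sqrt c)\nu\le1=b$ for small $c$.

Suppose that $\nu$ stays bounded away from zero along a subsequence. Lemma 3.4(b) gives
$$B'(\nu)\ge B'(0)\ge(\omega-\omega_*)r/2-o(r),$$
which contradicts Proposition 3.2 for small $c$. Hence $\nu\to0$.

For small $c$ we also have $\limsup\Theta\le(1+c/2)^2(\omega_*-1)<\varepsilon$. Proposition 3.3 gives $X=X_0$. A critical point exists because $P$ is coercive. ∎

**Remark 3.** If $s_1,s_r\to1$, then $\omega_*=1+2(13/18)^2=331/162\approx2.043$. This value is sharp for these parameters. For $1<\omega<\omega_*$, Proposition 3.3 shows that $X_0$ is not critical, with probability tending to one.

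## 4. Conclusions

For Gaussian measurements under (1.4), a nonconvex spectral penalty tuned to approximate singular values removes the whole factor of three lost by the nuclear norm, and creates no spurious stationary point. The fixed fraction penalty removes part of that factor and needs only the scale of the matrix.

The results concern one fixed square matrix and exact data. They do not cover entrywise sampling or rank proportional to $n$, and they do not bound the cost of an X-step. We have not determined whether some knowledge of the singular values is necessary for $\omega$ close to 1.
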